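# Signal Recovery on Random Geometric Graphs: Designed Sampling Helps Only Below Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Varma, Singh and Kovačević observed in simulations that experimentally designed sampling beats uniform sampling on a planar random geometric graph, but not on an Erdős–Rényi graph. We ask how large this advantage is and whether it survives in higher dimensions. Consider $N$ uniform points in $[0,1]^d$, with mean degree $D$ at least a fixed power of $\log N$. For $d\le3$, we prove that the first $\kappa$ graph Fourier vectors together occupy $\min\{N,\kappa D^{4/(4-d)}\}$ nodes, up to logarithmic factors. For $d\ge4$, we prove that they do not localize: the largest leverage score is within a constant factor of the average. Both results hold for all bandwidths up to order $N/D$. They determine the minimax risk of recovering approximately bandlimited signals under uniform, designed and active sampling. Below dimension four, design can save a factor of almost $N$ in the number of samples. From dimension four on, it saves at most a constant.

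## I. Introduction

In signal processing on graphs, the leading eigenvectors of the adjacency matrix play the role of low frequencies [2]. Their distribution over the nodes governs how a smooth signal should be sampled. When they are spread evenly, uniform sampling is adequate. When they concentrate, one should sample where they are large [1], [3]. Chen, Varma, Singh and Kovačević [1] describe these two situations by Type-1 and Type-2 graphs.

One of their experiments is particularly suggestive. An Erdős–Rényi graph and a planar random geometric graph both have concentrated degrees, yet only the second has skewed leverage scores and benefits from designed sampling. They classify it as approximately Type-2. Since graphs in semi-supervised learning are built by a similar distance rule, they offer this as an explanation of why selecting the labeled points helps. This leaves a basic question: *how much does design gain on a random geometric graph, and how does the gain depend on the dimension of the data?*

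Erdős–Rényi eigenvectors are known to be delocalized once the degree exceeds a large multiple of $\log N$ [4]. For geometric graphs, there are convergence results for a fixed kernel [5]. There are also uniform bounds for *Laplacian* eigenvectors when the connection radius is at least of order $(\log N/N)^{1/(d+4)}$ [6]. Localization of adjacency eigenvectors in the plane has been studied numerically [7]. The closest theorem we know establishes a localization transition at the spectral edge of a different, one-dimensional model, the band random graph [8]. These works do not give the localization volume of a geometric graph, or entrywise bounds for its adjacency eigenvectors at polylogarithmic degree.

We borrow several ideas from random Schrödinger operators. The scaling that predicts our exponent goes back to the theory of band tails [9], and dimension four is critical for scaled Poisson potentials [10]. Localization has been deduced from the order statistics of local eigenvalues in [11], and Sznitman [12] separates such eigenvalues by perturbing the point process. Removing a rough potential by a multiplicative change of unknown appears in [13]. Our main technical step iterates such a change through all scales, in any dimension.

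**Contributions.** We establish

- the localization volume $D^{4/(4-d)}$ of the low-frequency Fourier vectors for $d\le3$;
- leverage score bounds of optimal order for $d\ge4$, down to polylogarithmic degree; and
- the resulting minimax rates for all three sampling strategies.

**Outline of the paper.** Sections II and III fix the notation and the problem. Section IV states the main theorem. Section V gives lower bounds on the risk and Section VI gives upper bounds. Section VII combines them, and Section VIII concludes. The main theorem is proved in the appendices.

## II. Signal Processing on Graphs

Let $A$ be the adjacency matrix of an undirected graph on $N$ nodes. Its graph Fourier basis $v_0,\dots,v_{N-1}$ is any orthonormal eigenbasis, ordered by decreasing eigenvalue. Let $V_{(\kappa)}$ be the matrix of the first $\kappa$ vectors. The *leverage score* of node $i$ at bandwidth $\kappa$ is

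$$\ell_i=\sum_{k<\kappa}v_k(i)^2=\max\{x_i^2:\ x\in\operatorname{span}V_{(\kappa)},\ \|x\|_2=1\}.\tag{1}$$

The scores sum to $\kappa$. We write $\ell_{\max}=\max_i\ell_i$ and $\Sigma=\sum_i\sqrt{\ell_i}$, so that $\ell_{\max}\ge\kappa/N$ and $\Sigma^2\le\kappa N$.

| Symbol | Description |
|---|---|
| $d,\ r,\ D$ | dimension, connection radius, mean degree |
| $L$ | $\log N$ |
| $n_*$ | $D^{4/(4-d)}$ for $d\le3$, and $\infty$ for $d\ge4$ |
| $\kappa$ | bandwidth used in recovery |
| $m,\ \sigma^2$ | number of samples, noise variance |

*Table I. Main notation.*

## III. Problem Formulation

### A. Graph and Signal Models

**Definition 1.** The *random geometric graph* has independent uniform points $X_1,\dots,X_N\in[0,1]^d$ as nodes. Distinct nodes are adjacent when $|X_i-X_j|\le r$. We put $D=N\omega_dr^d$, where $\omega_d$ is the volume of the unit ball.

Throughout, $d$ is fixed, $N$ is large, and

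$$L^{300+9d}\le D\le N/L.\tag{2}$$

No power of $L$ in this paper is optimized. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(N^{-p})$ for every $p$, uniformly in the parameters that vary with $N$. Polynomially many such events can be intersected.

**Definition 2** ([1]). A signal $x$, with Fourier coefficients $\hat x_k=v_k^Tx$, belongs to the *approximately bandlimited* class $\mathrm{ABL}(K,\beta,\mu)$ when

$$\sum_{k\ge K}(1+k^{2\beta})\hat x_k^2\le\mu\|x\|_2^2 .$$

We fix $K\ge1$, $\beta\ge1$ and $\mu>0$. The class is a cone, so we normalize it and work with $\mathcal F=\{x\in\mathrm{ABL}(K,\beta,\mu):\|x\|_2\le1\}$. Positive constants $c,C$ may change from line to line. They depend only on $d$ and, in statements about risk, on $K,\beta,\mu$.

### B. Sampling & Recovery Strategies

We observe $y_j=x_{\mathcal M_j}+\epsilon_j$ for $j=1,\dots,m$, with independent $\mathcal N(0,\sigma^2)$ noise. The graph is known, and nodes may be sampled repeatedly.

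- In *uniform sampling*, the nodes $\mathcal M_j$ are independent and uniform.
- In *experimentally designed sampling*, they are chosen, possibly at random, before any observation is made.
- In *active sampling*, each may also depend on the earlier observations.

The corresponding minimax risks $\inf\sup_{x\in\mathcal F}\mathbb E\|x^*-x\|_2^2$ are denoted by $R_{\rm u}\ge R_{\rm e}\ge R_{\rm a}$. They are computed with the graph held fixed.

## IV. Fourier Basis of a Random Geometric Graph

**Theorem 1.** *Assume (2). There is $c_0=c_0(d)>0$ such that, w.o.p., the following hold for every bandwidth $1\le\kappa\le c_0N/D$.*

*(1) In every dimension,*

$$\ell_{\max}\le C\Big(\frac\kappa N+\frac{L^{120}}{n_*}\Big).$$

*In particular, $\ell_{\max}\le C\kappa/N$ when $d\ge4$.*

*(2) When $d\le3$, there is a set $S$ of at most $\kappa n_*L^{18}$ nodes such that $\ell_i\le N^{-9}$ for all $i\notin S$.*

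The proof is in Appendices A–D. The two parts match: up to a power of $L$, the smallest set carrying half of the total leverage has $\min\{N,\kappa n_*\}$ nodes.

A heuristic explains the exponent. A box of side $ur$ holds about $Du^d$ nodes, so its density fluctuates by a relative amount $(Du^d)^{-1/2}$. Confining a vector to the box lowers its Rayleigh quotient by a relative amount $u^{-2}$. For $d\le3$, the fluctuation wins once $u^{4-d}>D$, that is, once the box holds $n_*$ nodes. For $d\ge4$ it never wins.

Perturbation theory in operator norm cannot justify this picture. The degrees fluctuate by a relative amount $D^{-1/2}$, whereas the relevant spectral gaps are of relative order $r^2$, which can be as small as $N^{-2/d+o(1)}$. We instead construct an almost constant positive vector that satisfies the eigenvalue equation to the much finer accuracy required.

## V. Fundamental Limits of Sampling Strategies

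The following bound is a standard application of the van Trees inequality.

**Theorem 2.** *On any graph, for $2\le\kappa\le N$,*

$$R_{\rm u}\ge c\min\Big\{\kappa^{-2\beta},\frac{\sigma^2\kappa N}{m}\Big\},\qquad R_{\rm a}\ge c\min\Big\{\kappa^{-2\beta},\frac{\sigma^2\kappa^2}{m\,\ell_{\max}}\Big\}.$$

*Proof.* Let $a^2=\min\{1,\mu\}\kappa^{-2\beta-1}/8$. Every signal $x=\frac12v_0+\sum_{k=1}^{\kappa-1}\theta_kv_k$ with $|\theta_k|\le a$ lies in $\mathcal F$. Give the $\theta_k$ independent squared-cosine priors on $[-a,a]$, each with Fisher information $C/a^2$.

Under any strategy, the score for $\theta_k$ is the martingale sum $\sigma^{-2}\sum_j\epsilon_jv_k(\mathcal M_j)$. The Fisher information, averaged over the prior, is therefore $I_k=\sigma^{-2}\mathbb E\sum_jv_k(\mathcal M_j)^2$. The van Trees inequality [14] bounds the Bayes squared error for $\theta_k$ below by $(I_k+C/a^2)^{-1}$. By convexity, the total risk is at least

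$$\frac{(\kappa-1)^2}{\sum_kI_k+C\kappa/a^2}.$$

We always have $\sum_kI_k\le m\ell_{\max}/\sigma^2$. Under uniform sampling, $\sum_kI_k\le m\kappa/(N\sigma^2)$. ∎

## VI. Recovery Strategy

### A. Algorithm

We use the sampled projection estimator of [1].

**Algorithm 1.** Draw $\mathcal M_1,\dots,\mathcal M_m$ independently from a distribution $\pi$. With $e_i$ the indicator of node $i$, return

$$x^*=V_{(\kappa)}V_{(\kappa)}^T\,\frac1m\sum_{j=1}^m\frac{y_j}{\pi_{\mathcal M_j}}e_{\mathcal M_j}.$$

### B. Statistical Analysis

**Lemma 1.** *For $x\in\mathcal F$ and $\kappa\ge K$,*

$$\mathbb E\|x^*-x\|_2^2\le\mu\kappa^{-2\beta}+\frac{M}{m}\Big(\sigma^2+\frac{\ell_{\max}}\kappa\Big),$$

*where $M=\kappa N$ for $\pi_i=1/N$, and $M=\Sigma^2$ for $\pi_i=\sqrt{\ell_i}/\Sigma$.*

*Proof.* As in [1, Theorem 4], $x^*$ is an average of independent unbiased estimates of $V_{(\kappa)}V_{(\kappa)}^Tx$. The squared bias is at most $\mu\kappa^{-2\beta}$, and the variance is at most $m^{-1}\sum_{i:\ell_i>0}\ell_i(x_i^2+\sigma^2)/\pi_i$. This gives the uniform case. In the other case, the sum is at most $\sigma^2\Sigma^2+\Sigma\sqrt{\ell_{\max}}$, and we use $\kappa\le\Sigma\sqrt{\ell_{\max}}$. ∎

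## VII. Optimal Rates of Convergence

Define

$$\phi_{\rm u}=\min\Big\{1,\Big(\frac{\sigma^2N}m\Big)^{\frac{2\beta}{2\beta+1}}\Big\},\qquad \phi_{\rm e}=\min\Big\{\phi_{\rm u},\Big(\frac{\sigma^2n_*}m\Big)^{\frac{\beta}{\beta+1}}\Big\}.$$

**Theorem 3.** *Assume (2). W.o.p., for all $\sigma^2\ge1/\min\{N,n_*\}$ and all $1\le m\le\sigma^2N(N/D)^{2\beta+1}$,*

$$c\,\phi_{\rm u}\le R_{\rm u}\le\Gamma\phi_{\rm u},\qquad \phi_{\rm e}/\Gamma\le R_{\rm a}\le R_{\rm e}\le\Gamma\phi_{\rm e},$$

*with $\Gamma=L^C$. If $n_*\ge NL^{120}$, one can take $\Gamma=C$.*

*Proof.* Let $\phi$ be $\phi_{\rm u}$ or $\phi_{\rm e}$, and put $\kappa=\max\{K+1,\lfloor c_0\phi^{-1/(2\beta)}\rfloor\}$. Then $\kappa^{-2\beta}\asymp\phi$. The restriction on $m$, together with $n_*\ge D$, gives $\kappa\le c_0N/D$. Theorem 1 and the Cauchy–Schwarz inequality yield

$$\frac{\ell_{\max}}\kappa\le\frac{\Gamma}{\min\{N,\kappa n_*\}}\le\Gamma\sigma^2,\qquad\Sigma^2\le\Gamma\kappa\min\{N,\kappa n_*\}.$$

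Let $n=N$ in the uniform case and $n=\min\{N,\kappa n_*\}$ otherwise. By the definition of $\phi$, we have $\sigma^2\kappa n/m\ge c\phi$, and also $\sigma^2\kappa n/m\le C\phi$ unless $\phi=1$.

Theorem 2 now gives the lower bounds. Lemma 1 gives the upper bounds for $\phi<1$, after enlarging $\Gamma$. For $\phi=1$, use the estimate $x^*=0$. ∎

### A. Type-1 Behavior

**Corollary 1.** *Suppose that $d\ge4$, or that $d\le3$ and $D\ge N^{1-d/4}L^{90}$. Under the conditions of Theorem 3,*

$$R_{\rm u}\asymp R_{\rm e}\asymp R_{\rm a}\asymp\phi_{\rm u}.$$

Indeed, here $n_*\ge NL^{120}$, so $\phi_{\rm e}=\phi_{\rm u}$. Each fixed low-frequency vector has entries $O(N^{-1/2})$, which is the Type-1 condition of [1] restricted to those vectors.

### B. Type-2 Behavior

**Corollary 2.** *Assume (2), and let $d\le3$, $D\le N^{1-d/4}$ and $\sigma^2\ge1/n_*$. W.o.p., the number of samples needed to reach a fixed, sufficiently small risk is, up to powers of $L$,*

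$$\sigma^2N\ \text{ for uniform sampling},\qquad \sigma^2D^{4/(4-d)}\ \text{ for designed or active sampling}.$$

Sufficiency follows from Theorem 3. Necessity follows from Theorems 1 and 2 with $\kappa=2$.

| Dimension | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| Factor saved by design | $1+N/D^{4/3}$ | $1+N/D^2$ | $1+N/D^4$ | $1$ |

*Table II. Savings in samples at fixed accuracy, up to logarithmic factors for $d\le3$ and constants for $d\ge4$.*

The advantage fades as the accuracy increases. The designed risk first decays as $m^{-\beta/(\beta+1)}$. It joins the uniform rate when the bandwidth reaches $N/n_*$, at which point the localized vectors fill the graph. The Type-2 exponent in [1] differs because the signal energy there scales with the bandwidth.

### C. Discussion

The graph simulated in [1] has $d=2$, $N=10^4$ and $D\approx28$, so $n_*\approx800$. Our asymptotic theorem does not cover parameters this small, but $n_*\ll N$ is consistent with the skewed scores reported there.

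The degrees cannot supply the savings in Table II. W.o.p. they all lie between $cD$ and $2D$, so sampling proportionally to degree has $\pi_i\le C/N$. The proof of the uniform lower bound in Theorem 2 then applies to it unchanged.

The choice of Fourier basis also matters. With periodic boundary conditions, the Laplacian basis has $\ell_{\max}\le C\kappa/N$ in every dimension (see the end of Appendix C).

For semi-supervised learning, the planar experiment therefore does not extrapolate. In dimension four or more, under (2), a distance rule applied to uniform data creates no more than a constant advantage for design. A larger advantage must come from something else, such as a nonuniform density.

## VIII. Conclusions

Random density fluctuations trap the low-frequency adjacency eigenvectors of a geometric graph on about $D^{4/(4-d)}$ nodes each when $d\le3$, and fail to trap them when $d\ge4$. This determines what designed and active sampling can gain. Square-root leverage sampling attains that gain up to logarithmic factors. We have not determined the exact logarithmic factors for $d\le3$, the behavior at degrees below (2), or the risk at noise levels below those of Theorem 3.

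## References

[1] S. Chen, R. Varma, A. Singh and J. Kovačević, "Signal recovery on graphs: Fundamental limits of sampling strategies," arXiv:1512.05405.

[2] A. Sandryhaila and J. M. F. Moura, "Discrete signal processing on graphs," *IEEE Trans. Signal Process.*, 2013.

[3] G. Puy, N. Tremblay, R. Gribonval and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," *Appl. Comput. Harmon. Anal.*, 2018.

[4] Y. He, A. Knowles and M. Marcozzi, "Local law and complete eigenvector delocalization for supercritical Erdős–Rényi graphs," *Ann. Appl. Probab.*, 2019.

[5] L. Rosasco, M. Belkin and E. De Vito, "On learning with integral operators," *J. Mach. Learn. Res.*, 2010.

[6] J. Calder, N. García Trillos and M. Lewicka, "Lipschitz regularity of graph Laplacians on random data clouds," arXiv:2007.06679.

[7] L. Schaefer and B. Drossel, "The different localisation properties of the eigenmodes of the Laplacian and adjacency matrix of 2D random geometric graphs," arXiv:2603.29611.

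[8] "An $n^{3/5}$ localization-delocalization transition at the upper spectral edge of band random graphs," arXiv:2612.22704.

[9] B. I. Halperin and M. Lax, "Impurity-band tails in the high-density limit. I," *Phys. Rev.*, 1966.

[10] F. Merkl and M. V. Wüthrich, "Phase transition of the principal Dirichlet eigenvalue in a scaled Poissonian potential," *Probab. Theory Related Fields*, 2001.

[11] M. Biskup and W. König, "Eigenvalue order statistics for random Schrödinger operators with doubly-exponential tails," arXiv:1311.0395.

[12] A.-S. Sznitman, "On the spectral gap in the Kac–Luttinger model and Bose–Einstein condensation," arXiv:2203.08123.

[13] M. Hairer and C. Labbé, "A simple construction of the continuum parabolic Anderson model on $\mathbb R^2$," *Electron. Commun. Probab.*, 2015.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

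[15] S. Janson, "Large deviations for sums of partly dependent random variables," *Random Structures Algorithms*, 2004.

## Appendix A. Comparison with a Lattice Walk

We work with the geometric graph of a Poisson process of intensity $N$ on the torus $(\mathbb R/2\mathbb Z)^d$. The cube $[0,1]^d$ contains exactly $N$ points with probability at least $c/\sqrt N$. Given this event, its induced subgraph is the graph of Definition 1. It therefore suffices to prove Theorem 1 w.o.p. for this subgraph.

Let $B$ be the adjacency matrix of the torus graph divided by $D$. Products and quotients of vectors are entrywise. For a matrix, $\|\cdot\|_\infty$ is the operator norm induced by the maximum norm. Note that $r^{-2}\le N^2$. Put

$$\eta=L^{-9},\qquad\alpha=\min\{d,4\}/4 .$$

**Cells.** Choose $s\in[\eta r/2,\eta r]$ with $1/s$ an integer. Partition the torus into cells $z+[0,s)^d$, where $z\in Z=(s\mathbb Z/2\mathbb Z)^d$. Let $z_i$ be the cell of node $i$, let $N_z$ be the number of nodes in cell $z$, and let $n_0=Ns^d$.

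Let $\mathcal G$ be the event that $|N_z/n_0-1|\le\eta$ for all $z$ and $\|B\mathbf 1-\mathbf 1\|_\infty\le LD^{-1/2}$. By (2) and Poisson tail bounds, $\mathcal G$ holds w.o.p. On $\mathcal G$, every ball of radius $r$ and every cube of side at least $r/2$ contains $1+O(\eta)$ times its expected number of nodes.

**The reference walk.** Let $q$ be the uniform distribution on $\{z\in Z:|z|\le r\}$, and let $q_n$ be its $n$-fold convolution. Set $P_{ij}=q(z_i-z_j)/N_{z_j}$. On $\mathcal G$, the matrix $P$ is stochastic and $(P^n)_{ij}=q_n(z_i-z_j)/N_{z_j}$ for $n\ge1$. Its resolvent is

$$G_t=(I+t(I-P))^{-1}=\sum_{n\ge0}p_nP^n,\qquad p_n=\frac{t^n}{(1+t)^{n+1}}\le\frac1t .$$

**Lemma 2.** *For $n\ge1$ and $\zeta\in Z$ with $|\zeta|\le2r$,*

$$\max_zq_n(z)\le C(s/r)^d\min\{n,r^{-2}\}^{-d/2},\qquad\sum_z|q_n(z)-q_n(z+\zeta)|\le Cn^{-1/2}.$$

*Proof.* We use a standard splitting of the step distribution. We may assume $|\zeta|\le r/2$, since a longer $\zeta$ is a sum of five such vectors. Let $q'$ be uniform on the lattice cube $|z|_\infty\le r/(2\sqrt d)$. Then $q\ge c\,q'*(\delta_0+\delta_\zeta)/2$ for some $c\le1/2$. Thus each step can be drawn from $q'*(\delta_0+\delta_\zeta)/2$ with probability $c$, and from a residual law otherwise. Let $n'\sim\mathrm{Bin}(n,c)$ count the steps of the first kind.

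Given $n'$, the position has an independent summand $\zeta\cdot\mathrm{Bin}(n',1/2)$. Shifting it by $\zeta$ changes its law by at most $C(n'+1)^{-1/2}$ in total variation. Averaging over $n'$ proves the second bound.

The position also has an independent summand with law $(q')^{*n'}$. Its coordinates are independent. Before reduction modulo 2, each is symmetric and unimodal, with largest atom at most $C(s/r)/\sqrt{n'}$. By unimodality, the atoms after reduction are at most twice this plus $s$. This proves the first bound on the event $n'\ge cn/2$. The complement has exponentially small probability in $n$, and on it the atoms are at most $C(s/r)^d$, because this holds for both step laws. ∎

**Transformed Laplacians.** For a positive vector $h$, define

$$(\mathcal L_hg)_i=h_i^{-1}\sum_jB_{ij}h_j(g_i-g_j),\qquad G^h_t=(I+t\mathcal L_h)^{-1}.$$

The matrix $\mathcal L_h$ has zero row sums and nonpositive off-diagonal entries, so $G_t^h$ is stochastic. Direct expansion gives, for all vectors $g$ and $v$,

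$$B(hg)=(Bh)g-h\,\mathcal L_hg,\tag{3}$$

$$\langle vg,B(vg)\rangle=\sum_iv_i(Bv)_i\,g_i^2-\frac12\sum_{i,j}B_{ij}v_iv_j(g_i-g_j)^2.\tag{4}$$

Identity (4) holds for every symmetric matrix in place of $B$.

**Lemma 3.** *On $\mathcal G$, if $\|h-\mathbf 1\|_\infty\le\eta$ and $1\le t\le r^{-2}$, then $\|G_t^h-G_t\|_\infty\le C\eta$.*

*Proof.* Put $\nu_i=n_0/N_{z_i}=1+O(\eta)$. Let $\xi_{ij}=h_ih_jB_{ij}-\nu_iP_{ij}$ for $i\ne j$, and $\xi_{ii}=0$. This matrix is symmetric. The two terms defining $\xi_{ij}$ are both $(1+O(\eta))/D$ when $|z_i-z_j|\le r-\sqrt d\,s$. Both vanish when $|z_i-z_j|>r+\sqrt d\,s$. Both are at most $2/D$ in the remaining shell, which contains at most $C\eta D/n_0$ lattice vectors. Hence

$$|\xi_{ij}|\le\gamma(z_i-z_j)/n_0,$$

where $\gamma\ge0$ is supported on $|\zeta|\le2r$ and $\sum_\zeta\gamma(\zeta)\le C\eta$.

Define $(Hg)_i=\nu_i^{-1}\sum_j\xi_{ij}(g_i-g_j)$, so that $(h^2/\nu)\mathcal L_h=I-P+H$. Let $[g]=\max\{|g_i-g_j|:|z_i-z_j|\le2r\}$. For all $n\ge0$,

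$$[P^ng]\le\frac{C\|g\|_\infty}{\sqrt{n+1}},\qquad\|P^nHg\|_\infty\le\frac{C\eta[g]}{\sqrt{n+1}},\qquad[P^nHg]\le\frac{C\eta[g]}{n+1}.\tag{5}$$

These are immediate for $n=0$. For $n\ge1$, the first follows from Lemma 2. So does the second, once we use the symmetry of $\xi$ to write

$$(P^nHg)_l=\frac1{2n_0}\sum_{i,j}\xi_{ij}(g_i-g_j)\big(q_n(z_l-z_i)-q_n(z_l-z_j)\big).$$

The third follows from the first two by splitting $P^n$ into two nearly equal powers.

Now let $\|y\|_\infty\le1$ and $u=G_t^hy$, so that $\|u\|_\infty\le1$. The equation $u+t\mathcal L_hu=y$ rearranges to

$$u=G_ty+G_t\big((h^2/\nu-\mathbf 1)(y-u)\big)-tG_tHu .$$

We have $\sum_np_n(n+1)^{-1/2}\le Ct^{-1/2}$ and $\sum_np_n(n+1)^{-1}\le CL/t$. Thus (5) gives $[u]\le Ct^{-1/2}+C\eta L[u]$, and so $[u]\le Ct^{-1/2}$. Applying (5) again,

$$\|u-G_ty\|_\infty\le C\eta+C\eta\sqrt t\,[u]\le C\eta.\qquad∎$$

**Local rules.** Consider a measurable rule that assigns a number $F_i$ to each node of each finite configuration. Call it *$b$-local* if it commutes with translations by $Z$ and $F_i$ depends only on $X_i$ and the points within distance $br$ of it. Let $\langle F\rangle_z$ be its average over the nodes of cell $z$, taken to be zero for an empty cell. Then $\bar F=\mathbb E\langle F\rangle_z$ does not depend on $z$.

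**Lemma 4.** *Let $F$ be $b$-local, with $b\ge1$ and $|F|\le f$ always. For $1\le t\le r^{-2}$, w.o.p.,*

$$\|G_t(F-\bar F)\|_\infty\le CfL^2(b^2/t)^\alpha .$$

*Proof.* On $\mathcal G$, we have $(P^nF)_i=\sum_zq_n(z_i-z)\langle F\rangle_z$ for $n\ge1$. The cell averages have a dependency graph of maximum degree at most $C(br/s)^d$.

We use Janson's inequality [15, Theorem 2.1]: if variables have ranges of lengths $a_z$ and a dependency graph of maximum degree $k$, their sum deviates from its mean by $u$ or more with probability at most $2\exp\big(-2u^2/((k+1)\sum_za_z^2)\big)$. Apply it to the sum above for each fixed cell in place of $z_i$, bounding $\sum_zq_n(z)^2\le\max q_n$ by Lemma 2. W.o.p., for all $1\le n\le N^3$,

$$\|P^nF-\bar F\|_\infty\le CfL\big(b^2/\min\{n,t\}\big)^{d/4}.$$

The left side is also at most $2f$. It is therefore at most $CfL(b^2/\min\{n+1,t\})^\alpha$, including for $n=0$. Finally, $\sum_np_n\min\{n+1,t\}^{-\alpha}\le CLt^{-\alpha}$ and $\sum_{n>N^3}p_n\le e^{-N/2}$. ∎

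## Appendix B. An Approximate Leading Eigenvector

Let $T_*=(D/L^{40})^{2/(4-d)}$ for $d\le3$, and $T_*=\infty$ for $d\ge4$.

**Lemma 5.** *For each $1\le T\le\min\{r^{-2},T_*\}$, there is a number $\lambda$ such that, w.o.p., some vector $h$ satisfies*

$$\|h-\mathbf 1\|_\infty\le\eta,\qquad\|Bh/h-\lambda\|_\infty\le1/T.\tag{6}$$

The construction corrects $h$ one scale at a time. Each correction smooths the current residual and creates a much smaller error. That error is local, so it too averages out at later scales.

*Proof.* For $0\le j\le J=\lfloor\log_2T\rfloor$, put

$$t_j=2^j,\qquad f_j=LD^{-1/2}t_j^{-\alpha},\qquad w_j=L^8f_j .$$

The hypotheses give

$$J\le3L,\qquad f_j\ge N^{-3},\qquad t_jw_j\le L^{-11}.\tag{7}$$

*Step 1: polynomial filters.* Let $\mathsf C_n$ be the Chebyshev polynomial of degree $n=\lceil L^2\sqrt{t_j}\rceil$. The function

$$\psi_j(x)=\frac1{1+t_jx}\Big(1-\frac{\mathsf C_n(1-2x/3)}{\mathsf C_n(1+2/(3t_j))}\Big)$$

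is a polynomial of degree at most $L^2\sqrt{t_j}$. On $[0,3]$, it is within $2e^{-cL^2}$ of $(1+t_jx)^{-1}$.

Suppose that $\mathcal G$ holds and $\|h-\mathbf 1\|_\infty\le\eta$. Then $\|\mathcal L_h\|_\infty\le3$. The matrices $\mathcal L_h$ and $I-P$ are self-adjoint for the weights $h^2$ and $\nu$, respectively, with spectra in $[0,3]$. Passing from the weighted Euclidean norm to the maximum norm costs at most $C\sqrt N$. Hence

$$\|\psi_j(\mathcal L_h)-G^h_{t_j}\|_\infty\le N^{-9},\qquad\|\psi_j(I-P)-G_{t_j}\|_\infty\le N^{-9}.\tag{8}$$

*Step 2: construction.* Start from $h_0=\mathbf 1$, $\lambda_{-1}=1$ and $W_{-1}=0$. On every configuration, define recursively

$$\begin{aligned}
F_j&=Bh_j/h_j-\lambda_{j-1}-\psi_j(I-P)W_{j-1},\\
\lambda_j&=\lambda_{j-1}+\bar F_j,\\
W_j&=Bh_j/h_j-\lambda_j,\\
h_{j+1}&=h_j\big(\mathbf 1+t_{j+1}\psi_{j+1}(\mathcal L_{h_j})W_j\big),\quad\text{clipped to }[1/2,2].
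\end{aligned}$$

Here $\bar F_j$ is the expected cell average of $F_j$ *clipped to* $[-f_j,f_j]$. In particular, each $\lambda_j$ is deterministic.

Each application of $B$, $P$ or $\mathcal L_{h_j}$ increases the range of dependence by at most $2r$. Summing the degrees of the filters shows that $h_j$, $W_j$ and $F_j$ are $CL^2\sqrt{t_j}$-local.

Work on the event that $\mathcal G$ holds and that the bound of Lemma 4 holds for each clipped $F_k$ at each $t_j$, for $k<j\le J$. This event has overwhelming probability. The rest of the proof is deterministic.

*Step 3: induction.* We claim that

$$\|h_j-\mathbf 1\|_\infty\le4jL^{-11}\le\eta,\qquad\|F_j\|_\infty\le f_j,\qquad\|W_j\|_\infty\le w_j.\tag{9}$$

For $j=0$, this follows from $F_0=B\mathbf 1-\mathbf 1$ and $W_0=F_0-\bar F_0$.

Assume (9) at all indices below $j$. Write $h=h_{j-1}$, $W=W_{j-1}$, $t=t_j$ and $u=t\psi_j(\mathcal L_h)W$. Since $w_{j-1}\le2w_j$, equations (7) and (8) give $\|u\|_\infty\le3L^{-11}$. Thus $h_j=h(\mathbf 1+u)$ without clipping, and the first bound in (9) holds.

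By (8) and the identity $t\mathcal L_hG_t^h=I-G_t^h$,

$$\mathcal L_hu=W-G_t^hW+O(N^{-7}w_j),$$

where all error terms are in the maximum norm. In particular, $\|\mathcal L_hu\|_\infty\le Cw_j$. Identity (3) now gives

$$\frac{Bh_j}{h_j}-\lambda_{j-1}=W-\frac{\mathcal L_hu}{\mathbf 1+u}=G_t^hW+O(\eta w_j).$$

By Lemma 3 and (8), the right side is $\psi_j(I-P)W+O(\eta w_j)$. Therefore $\|F_j\|_\infty\le C\eta w_j=Cf_j/L\le f_j$, which is the second bound.

For the third bound, the definitions and (8) give, for every $1\le k\le j$,

$$W_k=G_{t_k}W_{k-1}+(F_k-\bar F_k)+O(N^{-9}).$$

The matrices $G_{t_k}$ commute and are contractions in the maximum norm. Unrolling the recursion yields

$$\|W_j\|_\infty\le2f_j+\sum_{k<j}\|G_{t_j}(F_k-\bar F_k)\|_\infty+N^{-8}.$$

Each $F_k$ here equals its clipped version. By Lemma 4, each term of the sum is at most $Cf_kL^2(L^4t_k/t_j)^\alpha\le CL^6f_j$. Since $j\le3L$, we obtain $\|W_j\|_\infty\le CL^7f_j\le w_j$. This proves (9).

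Take $h=h_J$ and $\lambda=\lambda_J$. By (7), $w_J\le2L^{-11}/T\le1/T$. ∎

## Appendix C. Proof of Theorem 1(1)

For a region $U$, let $B_U$ be the principal submatrix of $B$ on the nodes in $U$. Let $\Lambda(U)$ be its largest eigenvalue, taken to be zero if $U$ has no nodes.

**Lemma 6.** *There are constants $C_0$ and $T_0>1$ such that the following holds on $\mathcal G$, whenever $T_0\le T\le r^{-2}$ and (6) is satisfied.*

*(1) Every cube $Q$ with side between $r\sqrt T$ and $1$ has $\Lambda(Q)\ge\lambda-C_0/T$.*

*(2) For any $U$, let $\mathcal S$ be the span of the eigenvectors of $B_U$ with eigenvalues at least $\lambda-C_0/T$. Then $\|x\|_\infty^2\le C\|x\|_2^2/(DT^{d/2})$ for all $x\in\mathcal S$.*

*Proof.* (1) By monotonicity, we may assume that $Q$ has side $a=r\sqrt T$. Put $\chi_i=\operatorname{dist}(X_i,Q^c)/a$. On $\mathcal G$,

$$\|h\chi\|_2^2\ge cNa^d,\qquad\sum_{i,j}B_{ij}h_ih_j(\chi_i-\chi_j)^2\le CNa^d/T.$$

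By (4) and (6), the Rayleigh quotient of $h\chi$ is at least $\lambda-C_0/T$.

(2) Put $\lambda'=\lambda+1/T$. Since $B$ has nonnegative entries and $Bh\le\lambda'h$, all eigenvalues of $B_U$ are at most $\lambda'$. For $x\in\mathcal S$, the vector $y=x+T(\lambda'-B_U)x$ therefore lies in $\mathcal S$ and satisfies $\|y\|_2\le(2+C_0)\|x\|_2$.

Extend $x$ and $y$ by zero. At every node, $(1+T\lambda')|x|\le|y|+TB|x|$. With $g=|x|/h$, identity (3) turns this into $g+T\mathcal L_hg\le|y|/h$. Since $G_T^h$ has nonnegative entries,

$$|x|\le2G_T^h|y|.\tag{10}$$

Let $\theta=1/(16(2+C_0))$ and $T_0=1/\theta$. The terms of $G_T=\sum_np_nP^n$ with $n<\theta T$ have total weight at most $2\theta$. For $n\ge\theta T$, Jensen's inequality and Lemma 2 give

$$\big\|P^n|y|\big\|_\infty^2\le\max_{i,j}(P^n)_{ij}\,\|y\|_2^2\le\frac{C\|y\|_2^2}{DT^{d/2}}.$$

Let $M$ be the maximum of $\|x\|_\infty/\|x\|_2$ over nonzero $x\in\mathcal S$. By (10) and Lemma 3,

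$$M\le2(2+C_0)(2\theta+C\eta)M+C(DT^{d/2})^{-1/2}.$$

The coefficient of $M$ on the right is at most $1/2$, which proves the claim. ∎

To prove Theorem 1(1), put $k=\lceil\kappa^{1/d}\rceil$ and $T=\min\{(2kr)^{-2},T_*\}$. If $c_0$ is small enough, then $T\ge T_0$. Apply Lemma 5 with this $T$.

The unit cube contains $k^d\ge\kappa$ cubes of side $1/(2k)$ at mutual distances at least $1/(2k)>r$. No edges join them. By Lemma 6(1) and the min–max principle, the $\kappa$ largest eigenvalues of $B_{[0,1]^d}$ are at least $\lambda-C_0/T$. Lemma 6(2) and (1) give

$$\ell_{\max}\le\frac C{DT^{d/2}}\le\frac{C\kappa}N+\frac{CL^{120}}{n_*}.$$

A union bound over $\kappa$ completes the proof. ∎

*Remark.* The Laplacian of the torus graph is $D\mathcal L_{\mathbf 1}$. With $T=(2kr)^{-2}$, the same functions $\chi$ show that the $\kappa$ smallest eigenvalues of $\mathcal L_{\mathbf 1}$ are at most $C_0/T$. Any $x$ in the span of the corresponding eigenvectors equals $G_T^{\mathbf 1}y$, where $y=x+T\mathcal L_{\mathbf 1}x$. The argument following (10) then gives $\ell_{\max}\le C\kappa/N$ for the Laplacian basis, in every dimension.

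## Appendix D. Proof of Theorem 1(2)

Let $d\le3$. We may assume $\kappa n_*L^{18}<N$, since otherwise $S$ can consist of all nodes. Put $a_0=r(DL^4)^{1/(4-d)}$. Then $Na_0^d\le Cn_*L^{12}$, so $a_0\to0$. Choose $a\in[a_0,2a_0]$ with $1/a$ an integer, and set

$$p=\kappa L^2a^d,\qquad\bar n=N(2a)^d,\qquad\tau=\frac1{L\sqrt{\bar n}},\qquad\delta=4^{-d-2}\tau .$$

Note that $1/N\le p<1$. We first show that the leading eigenvalue of a box is spread out on the scale $\delta$, even far into its upper tail.

**Lemma 7.** *For a cube $Q$ of side $2a$ and every real $E$,*

$$\mathbb P(\Lambda(Q)\ge E)\le6\,\mathbb P(\Lambda(Q)\ge E+\delta)+N^{-2}.$$

*Proof.* Write $\Lambda=\Lambda(Q)$, and let $v\ge0$ be a corresponding unit eigenvector of $B_Q$. Apply Lemmas 5 and 6 with $T=T_*$, which is allowed because $r\sqrt{T_*}\le a$. On $\mathcal G$, (6) forces $\lambda=1+o(1)$. Thus, w.o.p., $\mathcal G$ holds and

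$$1/2\le\Lambda\le2,\qquad\|v\|_\infty^2\le CL^{120}/n_*=o(\tau).\tag{11}$$

The last step uses $\tau\ge cL^{-7}n_*^{-1/2}$ and (2).

Condition on such a configuration, and add an independent Poisson process $\mathcal X'$ of intensity $\tau N$ in $Q$. Define

$$g(y)=\frac1D\sum_{j:\,X_j\in Q,\ |X_j-y|\le r}v_j,\qquad Y=\sum_{y\in\mathcal X'}g(y)^2 .$$

For adjacent nodes in $Q$, the ball of radius $r/2$ about their midpoint lies within distance $r$ of both. At least one orthant of that ball lies in $Q$. Hence, conditionally,

$$\mathbb EY=\tau N\int_Qg^2\ge4^{-d}\tau\,v^TB_Qv\ge4^{-d}\tau/2 .$$

Moreover, $\|g\|_\infty\le2\|v\|_\infty$, so (11) gives

$$\operatorname{Var}Y=\tau N\int_Qg^4\le4\|v\|_\infty^2\,\mathbb EY=o\big((\mathbb EY)^2\big).$$

By Chebyshev's inequality, $Y\ge4\delta$ with conditional probability at least $1/2$.

Let $\Lambda'$ be the leading eigenvalue after the new nodes are added, with the same normalization by $D$. Compress the enlarged matrix to the span of $v$ and the unit vector $g/\sqrt Y$ on the new nodes. The resulting $2\times2$ matrix has off-diagonal entry $\sqrt Y$. Its diagonal entries are $\Lambda$ and a nonnegative number. Therefore

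$$\Lambda'\ge\tfrac12\big(\Lambda+\sqrt{\Lambda^2+4Y}\big)\ge\Lambda+\tfrac13\min\{Y,1\}.$$

It follows that $\mathbb P(\Lambda\ge E)\le2\,\mathbb P(\Lambda'\ge E+\delta)+N^{-3}$.

The enlarged process in $Q$ is Poisson with intensity $(1+\tau)N$. At a configuration with $k$ points, its density with respect to the original process is $e^{-\tau\bar n}(1+\tau)^k\le e^{\tau(k-\bar n)}$. The enlarged process has $k\le\bar n+L\sqrt{\bar n}$ w.o.p., and there the density is at most $e$. Thus $\mathbb P(\Lambda'\ge E+\delta)\le e\,\mathbb P(\Lambda\ge E+\delta)+N^{-3}$, which completes the proof. ∎

*Step 1: few boxes compete for the top eigenvalues.* Choose a quantile $E$ with

$$\mathbb P(\Lambda(Q)>E)\le p\le\mathbb P(\Lambda(Q)\ge E).$$

By Lemma 7, $\mathbb P(\Lambda(Q)\ge E+\delta)\ge p/7$.

Partition $[0,1]^d$ into $a^{-d}$ tiles $\Delta$ of side $a$, and let $Q_\Delta$ be the concentric cube of side $2a$. Call $\Delta$ *high* if $\Lambda(Q_\Delta)>E$. Split the tiles into $3^d$ classes by their indices modulo 3. Within a class, the cubes $Q_\Delta$ are more than $r$ apart, and their leading eigenvalues are independent and identically distributed. Since $pa^{-d}=\kappa L^2$, Chernoff's bound shows that, w.o.p.,

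- there are at most $C\kappa L^2$ high tiles; and
- in one fixed class, at least $\kappa$ tiles satisfy $Q_\Delta\subset[0,1]^d$ and $\Lambda(Q_\Delta)\ge E+\delta$.

By the second statement and the min–max principle, the $\kappa$ largest eigenvalues of $B_{[0,1]^d}$ are at least $E+\delta$.

*Step 2: decay away from high tiles.* Let $v$ be a unit eigenvector of $B_{[0,1]^d}$ with eigenvalue at least $E+\delta$, and write $M(\Delta)=\sum_{X_i\in\Delta}v_i^2$. Suppose that $\Delta$ is not high. Take a $(2/a)$-Lipschitz function $\chi$ that equals one on $\Delta$ and vanishes outside $Q_\Delta$. Then $\langle v\chi,B(v\chi)\rangle\le E\|v\chi\|_2^2$. Identity (4), applied to $B_{[0,1]^d}$, gives on $\mathcal G$

$$\delta M(\Delta)\le\frac12\sum_{i,j}B_{ij}|v_iv_j|(\chi_i-\chi_j)^2\le C(r/a)^2\max_{\Delta'}M(\Delta'),$$

where $\Delta'$ ranges over $\Delta$ and the tiles touching it. By the choice of $a$,

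$$\frac{(r/a)^2}{\delta}\le CL\sqrt{D\,(r/a)^{4-d}}\le\frac CL .$$

Thus $M(\Delta)\le e^{-1}\max_{\Delta'}M(\Delta')$. By iteration, a tile at least $j$ steps from every high tile has $M(\Delta)\le e^{-j}$.

Let $S$ consist of the nodes in tiles fewer than $10L$ steps from a high tile. On $\mathcal G$,

$$|S|\le C\kappa L^2\cdot L^d\cdot Na^d\le C\kappa n_*L^{17}\le\kappa n_*L^{18}.$$

For $i\notin S$ and $k<\kappa$, we have $v_k(i)^2\le N^{-10}$. Hence $\ell_i\le N^{-9}$ outside $S$. A union bound over $\kappa$ completes the proof. ∎
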